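# Prize-Collecting Steiner Networks via Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Prize-Collecting Steiner Network problem, we choose a subgraph and pay the cost of its edges plus a penalty for the set of connectivity requirements that it fails to meet. Suppose that, for every feasible subset of the requirements, the problem without penalties can be approximated within $\rho$ times the value of its cut LP. Hajiaghayi, Khandekar, Kortsarz, and Nutov [2012] proved that the prize-collecting problem can then be approximated within $(1-\mathrm{e}^{-1/\rho})^{-1}$, for any monotone nondecreasing submodular penalty given by a value oracle.

In this article, we give a simpler proof of their theorem, with the same ratio and under the same assumptions. No prize-collecting relaxation is solved or rounded. The algorithm charges the requirements their shares of the cost and discards them once the charges reach their penalty. The ratio follows from one differential inequality. The tools are linear programming and, to compute step lengths, submodular function minimization.

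**Key Words and Phrases:** Steiner network, prize-collecting, submodular penalties, cost sharing

## 1. INTRODUCTION

In prize-collecting network design, a connection request may be refused at a price. The basic example is Prize-Collecting Steiner Forest, where each of several node pairs must be either connected or paid for. Hajiaghayi and Jain [2006] obtained ratio 3 for this problem by the primal-dual method, and ratio 2.54 by LP rounding. Sharma et al. [2007] extended both results to a more general forest problem with submodular penalties. Ahmadi et al. [2024; 2025] later reached ratio 2 in both settings.

When a pair may request several disjoint paths and no request may be refused, we get the Steiner Network problem. Jain [2001] showed how to round its cut LP within a factor of 2, and Fleischer et al. [2001] and Cheriyan et al. [2006] did the same for element-connectivity. Nagarajan et al. [2008] treated penalties that are linear in the number of missing paths. They asked about *all-or-nothing* penalties, which are due in full as soon as one path is missing.

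Hajiaghayi et al. [2012] answered this question with a general reduction to the problem without penalties. They formulate a relaxation with a variable for every set of pairs, and show that its basic solutions are sparse. They solve it by the ellipsoid method, using the convexity and the subgradients of the Lovász extension of the penalty. They then round the solution at a random threshold and derandomize. The same ratio appears in the framework of Li et al. [2015] for covering problems with submodular penalties, which extends that of Geunes et al. [2011]. The proofs of the reduction that we know of all solve and round a prize-collecting relaxation. In this article, we show that a greedy charging process suffices.

### 1.1. The Problem We Consider

> **Prize-Collecting Generalized Steiner Network (PC-GSN)**
>
> *Instance:* A graph $G=(V,E)$ with costs $c_e\ge 0$, a set $S\subseteq V$, node pairs $\{u_i,v_i\}$ with positive integer requirements $r_i$ for $i\in K=\{1,\dots,k\}$, and a nonnegative penalty function $\pi$ on the subsets of $K$.
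>
> *Objective:* Find a subgraph $H$ of $G$ minimizing $\mathtt{val}(H)=c(H)+\pi(\mathtt{unsat}(H))$.

Here $H$ *satisfies* $i$ if it contains $r_i$ edge-disjoint $u_iv_i$-paths, no two of which share a node of $S\setminus\{u_i,v_i\}$. This can be tested by a maximum-flow computation. We write $\mathtt{sat}(H)$ for the set of requirements that $H$ satisfies, and $\mathtt{unsat}(H)$ for the rest. Edge-, element-, and node-connectivity correspond to different choices of $S$.

The penalty is *submodular* if $\pi(X)+\pi(Y)\ge\pi(X\cap Y)+\pi(X\cup Y)$ for all $X,Y$, and *monotone nondecreasing* if $\pi(X)\le\pi(Y)$ whenever $X\subseteq Y$. It is given by a value oracle. All data are rational, and the input size includes the largest encoding length of a value of $\pi$. For a vector $a$ and an index set $X$, we write $a(X)=\sum_{i\in X}a_i$.

A *setpair* $T$ consists of disjoint sets $T',T''\subseteq V$. Let $\delta(T)$ be the set of edges joining $T'$ to $T''$, and let $N(T)=V\setminus(T'\cup T'')$. We write $T\odot(i,S)$ if one of $u_i,v_i$ is in $T'$, the other is in $T''$, and $N(T)\subseteq S$. The cut LP for a set $A\subseteq K$ of requirements is

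$$
\tau(A)=\min\big\{c\cdot x \;\big|\; x\in[0,1]^E,\ \ x(\delta(T))\ge r_i-|N(T)|\ \ \forall i\in A,\ \forall T\odot(i,S)\big\}. \tag{1}
$$

By Menger's Theorem for $S$-connectivity (see Kortsarz and Nutov [2007]), its integral solutions are exactly the subgraphs that satisfy all of $A$.

### 1.2. Our Results

We give a new proof of the following result, which is Theorem 1.1 of Hajiaghayi et al. [2012].

**Theorem 1.1.** *Let $\rho\ge1$. Suppose that a polynomial-time algorithm, given any $A\subseteq K$ for which LP (1) is feasible, returns an integral solution of cost at most $\rho\,\tau(A)$. If $\pi$ is submodular and monotone nondecreasing, then* PC-GSN *has a polynomial-time $(1-\mathrm{e}^{-1/\rho})^{-1}$-approximation algorithm.*

For edge- and element-connectivity one may take $\rho=2$, which gives the ratio $(1-\mathrm{e}^{-1/2})^{-1}\approx2.54$.

The idea is to charge the remaining requirements continuously, at rates that add up to at least their LP cost. A set of requirements is discarded when its charges reach its penalty. Let $g(t)$ be the total charge at time $t$. Then the discarded requirements can be paid for with $g(t)$, and the remaining ones can be satisfied for $\rho g'(t)$. Moreover, $g(1)$ is a lower bound on the optimum. So $\rho g'+g$ cannot stay large throughout $[0,1]$, and this gives the theorem.

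Besides elementary facts on flows and cuts, we use two standard results.

- **(LP)** If an explicitly given rational linear program has a finite optimum, then a dual solution of the same value can be found in polynomial time (see Schrijver [1986]).
- **(SFM)** A rational-valued submodular function given by a value oracle can be minimized in time polynomial in the size of its ground set and the encoding length of its values [Grötschel et al. 1981; Schrijver 2000; Iwata et al. 2001].

We apply (LP) only to a flow LP of polynomial size in which the penalties do not appear. We apply (SFM) only to find the moment at which the next set is discarded. It plays no part in bounding the ratio, and for linear penalties it is not needed at all.

Several ingredients come from earlier work. Reading cost shares off a dual solution is the method of Owen [1975]. Giving each pair its own flow with its own capacity bounds follows the relaxation of Hajiaghayi et al. [2012]. Raising charges until a penalty becomes tight goes back to Goemans and Williamson [1995]; Sharma et al. [2007] do this for submodular penalties, using (SFM) and unions of tight sets as we do. Ahmadi et al. [2024; 2025] solve the instance again after discarding requirements and keep the best solution found. Elmachtoub and Levi [2015] use cost shares to decide on rejections in online problems. Finally, our last integration is the one familiar from the continuous greedy algorithm [Calinescu et al. 2011]. Our contribution is the combination of freshly computed shares with accumulated charges, and its analysis, which we have not seen elsewhere.

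## 2. A COST-SHARING ALGORITHM

We may assume that *$G$ satisfies every requirement and $\pi(\emptyset)=0$*. Indeed, every subgraph fails the requirements in $K_0=\mathtt{unsat}(G)$. Delete them, and use the penalty $X\mapsto\pi(X\cup K_0)-\pi(K_0)$, which is again monotone and submodular. This lowers the value of every subgraph by the same constant $\pi(K_0)\ge0$, so any ratio achieved on the new instance also holds on the original one. In particular, LP (1) is now feasible for every $A\subseteq K$.

The following lemma contains all that we need to know about networks.

**Lemma 2.1.** *Given $A\subseteq K$, we can compute in polynomial time a* share vector *$a\in\mathbb{Q}_+^K$, which is zero outside $A$, such that*

1. *$a(K)\ge\tau(A)$, and*
2. *$a(\mathtt{sat}(H))\le c(H)$ for every subgraph $H$ of $G$.*

*Proof.* We pass to the flow form of LP (1). Let $\chi_i=1$ for $i\in A$, and $\chi_i=0$ otherwise. The variables are $x\in\mathbb{R}_+^E$ and, for each $i\in K$, a nonnegative flow $f^i$ on the two orientations of the edges. Let $f^i_e$ be the total flow of $f^i$ on the edge $e$. Let $F(A)$ be the minimum of $c\cdot x$ subject to the following constraints for all $i\in K$:

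$$
\begin{aligned}
&f^i\text{ is a flow of value }\chi_i r_i\text{ from }u_i\text{ to }v_i,\\
&f^i_e\le x_e\ \text{ and }\ f^i_e\le\chi_i &&\forall e\in E,\\
&\text{the flow of }f^i\text{ into }w\text{ is at most }\chi_i &&\forall w\in S\setminus\{u_i,v_i\}.
\end{aligned}\tag{2}
$$

If $H$ satisfies all of $A$, then its disjoint paths give a solution of (2) in which $x$ is the incidence vector of $H$. Hence $F(A)\le c(H)$. Taking $H=G$ shows that $F(A)$ is finite.

We also have $F(A)\ge\tau(A)$. To see this, take a solution of (2) and put $\bar x_e=\min\{x_e,1\}$. If $i\in A$ and $T\odot(i,S)$, then every $u_iv_i$-path meets $\delta(T)$ or $N(T)$. An edge $e$ carries at most $\bar x_e$ units of $f^i$, and a node of $N(T)$ carries at most one unit. Thus $\bar x(\delta(T))+|N(T)|\ge r_i$, and $\bar x$ is feasible for (1).

Now write (2) as $Mz\ge d$, $z\ge0$, where $z=(x,f)$. The matrix and the objective do not depend on $A$, and the right-hand side is linear in $\chi$. That is, $d=\sum_{i\in A}d^i$ for fixed vectors $d^i$. Use (LP) to compute an optimal dual solution $y$ for $A$. The dual constraints do not involve $d$, so $y$ is dual feasible for every $B\subseteq K$ as well. By strong and weak duality, respectively,

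$$
\sum_{i\in A}y\cdot d^i=F(A),\qquad \sum_{i\in B}y\cdot d^i\le F(B)\quad\forall B\subseteq K .
$$

Set $a_i=\max\{y\cdot d^i,0\}$ for $i\in A$, and $a_i=0$ otherwise. The equality gives property 1. The inequality for $B=\{i\in\mathtt{sat}(H)\mid a_i>0\}$ gives $a(\mathtt{sat}(H))\le F(B)\le c(H)$, which is property 2. □

The algorithm maintains a set $D$ of discarded requirements and a vector $b$ of accumulated charges.

> **Algorithm.** Start with $D=\emptyset$ and $b=0$, and repeat the following *phase*.
>
> 1. Run the algorithm assumed in Theorem 1.1 on $K\setminus D$, and record its output as a *candidate*.
> 2. Compute a share vector $a$ for $K\setminus D$. If $a=0$, stop and return the candidate of least value.
> 3. Among the sets $B\subseteq K$ with $a(B)>0$, find one that minimizes $\lambda=\dfrac{\pi(B)-b(B)}{a(B)}$.
> 4. Set $b\leftarrow b+\lambda a$ and $D\leftarrow D\cup B$.

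### 2.1. Why Are the Shares Recomputed?

Let $G$ be a single edge of cost 1. Let each of the $k$ pairs request one path between its ends, and let $\pi(X)=|X|/k^2$. The optimum buys nothing and has value $1/k$. The vector $(1,0,\dots,0)$ is a share vector for $K$. If we used only this vector, we would discard the first pair and still buy the edge for the others. Recomputing the shares moves the cost to the remaining pairs until all of them are discarded, and the last candidate is optimal.

### 2.2. Properties of the Algorithm

**Lemma 2.2.** *There are at most $k+1$ phases. At the start of each phase, $b\ge0$ and*

$$
b(X)\le\pi(X)\quad\forall X\subseteq K,\qquad\qquad b(D)=\pi(D). \tag{3}
$$

*Proof.* The conditions hold initially. If they hold before Step 3, then $\lambda\ge0$. The choice of $\lambda$ preserves the inequalities in (3) and makes $b(B)=\pi(B)$. Since $a$ is zero on the old set $D$, we still have $b(D)=\pi(D)$ for that set. By submodularity, the new vector $b$ satisfies

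$$
\pi(D\cup B)\le\pi(D)+\pi(B)-\pi(D\cap B)\le b(D)+b(B)-b(D\cap B)=b(D\cup B).
$$

So (3) is preserved. Finally, $a(B)>0$ implies $B\not\subseteq D$, so $D$ grows in every phase but the last. □

Theorem 1.1 follows from the next two lemmas, in which we keep its assumptions. Let $\mathrm{ALG}$ be the value of the returned subgraph, and let $\mathrm{OPT}$ be the optimum value.

**Lemma 2.3.** $(1-\mathrm{e}^{-1/\rho})\cdot\mathrm{ALG}\le\mathrm{OPT}$.

**Lemma 2.4.** *The algorithm can be implemented in polynomial time.*

## 3. PROOF OF LEMMA 2.3

Place the phases one after another on a time axis starting at 0. A phase with step length $\lambda$ lasts $\lambda$ time units, during which the charges grow at the constant rate $a$. The last phase, in which $a=0$, lasts forever. Let $b_t$ be the vector of charges at time $t$, and let $g(t)=b_t(K)$. The function $g$ is continuous and piecewise linear, and $g(0)=0$. Charges never decrease, so (3) gives $b_t(X)\le\pi(X)$ for all $X$ and $t$.

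Let $t$ be an interior point of a phase with discarded set $D$, share vector $a$, and candidate $H$. Then $g'(t)=a(K)\ge\tau(K\setminus D)$ by Lemma 2.1, and $g(t)\ge\pi(D)$ by (3). Since $\mathtt{unsat}(H)\subseteq D$ and $\pi$ is monotone,

$$
\mathrm{ALG}\;\le\;\mathtt{val}(H)\;\le\;\rho\,\tau(K\setminus D)+\pi(D)\;\le\;\rho\,g'(t)+g(t). \tag{4}
$$

Next, let $H^*$ be an optimal subgraph. The vector $b_1$ is a convex combination of share vectors, weighted by the time that each was in use during $[0,1]$. Hence $b_1(\mathtt{sat}(H^*))\le c(H^*)$ by Lemma 2.1, and

$$
g(1)=b_1(\mathtt{sat}(H^*))+b_1(\mathtt{unsat}(H^*))\;\le\;c(H^*)+\pi(\mathtt{unsat}(H^*))=\mathrm{OPT}. \tag{5}
$$

Multiply (4) by $\rho^{-1}\mathrm{e}^{(t-1)/\rho}$ and integrate over $[0,1]$. Together with (5), this gives

$$
(1-\mathrm{e}^{-1/\rho})\cdot\mathrm{ALG}\;\le\;\int_0^1\big(\mathrm{e}^{(t-1)/\rho}g(t)\big)'\,dt\;=\;g(1)\;\le\;\mathrm{OPT}.\qquad\square
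$$

## 4. PROOF OF LEMMA 2.4

By Lemmas 2.1 and 2.2, it remains to implement Step 3 and to bound the size of the numbers.

If $\pi$ is linear, then some singleton attains the minimum in Step 3. In general, Step 3 is a line search in a submodular polyhedron along a nonnegative direction. It is known that the discrete Newton method solves this with at most $k$ submodular minimizations (see Topkis [1978] and Goemans et al. [2017]). We include the short argument.

Let $h(X)=\pi(X)-b(X)$, which is submodular and nonnegative. The *ratio* of a set $X$ with $a(X)>0$ is $h(X)/a(X)$. Start with $B=K$. Let $\lambda$ be the ratio of $B$, and use (SFM) to find a set $X$ that minimizes $h_\lambda(X)=h(X)-\lambda a(X)$ over the subsets of $B$. If $h_\lambda(X)=0$, then no subset of $B$ has a smaller ratio, and we return $B$. Otherwise $h_\lambda(X)<0$, so $X\ne B$ and $a(X)>0$. In this case, replace $B$ by $X$ and repeat. Since $B$ shrinks, there are at most $k$ rounds.

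For correctness, it suffices to show that $B$ always contains a set of minimum ratio. Let $Y\subseteq B$ be such a set, with ratio $\mu$, and suppose that $B$ is replaced by $X$. Then $\mu<\lambda$. By submodularity and the choice of $X$,

$$
h_\lambda(X\cap Y)\le h_\lambda(Y)+h_\lambda(X)-h_\lambda(X\cup Y)\le h_\lambda(Y)=(\mu-\lambda)\,a(Y)<0 .
$$

Hence $a(X\cap Y)>0$ and $h_\lambda(X\cap Y)\le(\mu-\lambda)\,a(X\cap Y)$. So the subset $X\cap Y$ of $X$ also has ratio $\mu$.

Finally, let $a^j$, $B_j$, and $\lambda_j$ be the share vector, the set, and the step length of phase $j$. Each $a^j$ is computed from the input and a subset of $K$ alone, so it has polynomial encoding length. The step lengths solve the triangular system

$$
\sum_{\ell\le j}\lambda_\ell\,a^\ell(B_j)=\pi(B_j),\qquad j=1,2,\dots,
$$

which has at most $k$ equations and a positive diagonal. By Cramer's rule, they too have polynomial encoding length. The same then holds for $b$ and for the values of the functions $h_\lambda$. This proves Lemma 2.4, and with it Theorem 1.1. □
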